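\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D_N}
\newcommand{\hL}{\widehat L}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\ea}{\epsilon_{\mathrm{approx}}}
\newcommand{\Kf}{K_{\mathrm{flow}}}
\newcommand{\Co}{C_{\mathrm{opt}}}
\newcommand{\Pin}{\Phi_{\mathrm{in}}}
\newcommand{\Pout}{\Phi_{\mathrm{out}}}
\newcommand{\PL}{\mathrm{PL}}
\DeclareMathOperator{\dist}{dist}
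\DeclareMathOperator*{\argmin}{arg\,min}

\title{Flow Matching Without Counting Parameters:\\ Optimal Sample and Iteration Complexity of Stochastic-Gradient Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-matching models are trained by finitely many stochastic-gradient steps on a stored dataset. For this procedure, \citet{gaur} obtain Wasserstein-2 error $O(\epsilon)$ from $\widetilde O(P\epsilon^{-4})$ samples, where $P$ is the number of parameters. They assume an empirical Polyak--\L{}ojasiewicz (PL) condition and a projection that is never active. The best sample size we know of for a general fixed network class is $\widetilde O(P\epsilon^{-2})$, due to \citet{sahoo}. We prove that the algorithm of Gaur et al., unchanged, needs only $O(\epsilon^{-2})$ samples and $O(\epsilon^{-2})$ steps. The bound depends on curvature and gradient moments, and contains no parameter count, covering number or logarithm of $1/\epsilon$. It holds with high probability over both the data and the algorithm, with leading constant one on the approximation error. The projection may be active, minimizers need not be unique, fourth moments of the data suffice, and the true velocity field needs no regularity. A lower bound shows that both rates are optimal. A second theorem keeps these rates, up to logarithms, when only the realized dataset satisfies the PL inequality, and only up to an additive slack. The main tool is a block-exchange inequality that bounds the probability of any badly generalizing minimizer by a deviation probability at one fixed parameter.
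\end{abstract}

\section{Introduction}

Flow matching learns a velocity field by least-squares regression, and generates samples by integrating that field from a source distribution \citep{lipman,liu,albergo}. The error of the generated law depends on the model class, on the number $N$ of stored samples, and on the number $T$ of training steps.

\citet{gaur} account for all three. They run projected stochastic gradient descent (SGD) on an empirical loss that satisfies a proximal PL inequality. Above the approximation floor, they reach expected Wasserstein error $O(\epsilon)$ with $N=\widetilde O(P\epsilon^{-4})$ and $T=\widetilde O(\epsilon^{-2})$. \citet{sahoo} obtain $N=\widetilde O(P\epsilon^{-2})$ for empirical risk minimization (ERM), and indicate how to include approximate minimizers. The baseline to improve is therefore $\widetilde O(P\epsilon^{-2})$ samples, with an optimization guarantee that holds in expectation and only while the projection is inactive.

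Both statistical arguments cover the parameter set by a net, which is the source of the factor $P$ and of a logarithm. Neither uses the PL inequality, although the optimization argument already requires it. This suggests the following question.

\begin{center}
\emph{If the training loss is regular enough for SGD to minimize it,\\ must we still pay for the size of the network in order to generalize?}
\end{center}

We show that we need not. The difficulty is that the PL inequality is available only on an event, whose complement may have constant probability. The loss may also have a continuum of minimizers. Thus there is no uniform stability bound to appeal to. We instead compare two datasets that share most of their samples and that \emph{both} lie in the bad event. If a minimizer generalizes badly, resampling a block of the data is very likely to raise the optimal training loss. By symmetry, the loss can rise at most half of the time, so the bad event must be rare.

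Our contributions are as follows.
\begin{itemize}
\item \textbf{Optimal rates with no entropy term.} Theorem~\ref{thm:main} bounds the Wasserstein error of the last iterate by $\Kf\big(\sqrt{\ea}+O(N^{-1/2}+T^{-1/2})\big)$ with high probability. Its hypotheses follow from those of \citet[Theorem~4.1]{gaur}. Proposition~\ref{prop:lower} gives a matching lower bound.
\item \textbf{Fewer assumptions.} We remove the inactive-projection assumption and all assumptions on the reference ODE. Fourth moments replace sub-exponential tails, and the interpolation path need not be linear.
\item \textbf{A guarantee for a single dataset.} Theorem~\ref{thm:single} assumes nothing about other datasets or other sample sizes, and it permits shallow spurious local minima.
\item \textbf{Generalization without uniform convergence.} Both theorems rest on a block-exchange inequality, Lemma~\ref{lem:exchange}. They apply to classes for which the uniform deviation of the loss stays bounded away from zero (Proposition~\ref{prop:uc}).
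\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Samples & Training & Curvature & Data\\
\midrule
\citet{gaur} & $\widetilde O(P\epsilon^{-4})$ & SGD, projection inactive & PL, uniform in $N$ & sub-exponential\\
\citet{sahoo} & $\widetilde O(P\epsilon^{-2})$ & ERM & none & sub-Gaussian\\
Theorem~\ref{thm:main} & $O(\epsilon^{-2})$ & projected SGD & PL, uniform in $N$ & fourth moments\\
Theorem~\ref{thm:single} & $\widetilde O(\epsilon^{-2})$ & projected SGD & slack PL, one dataset & sub-exponential\\
\bottomrule
\end{tabular}
\caption{Sample sizes for error $\epsilon$ above the approximation (and slack) floor. Every row suppresses problem-dependent constants; see Remark~\ref{rem:constants}.}
\end{table}

\subsection{Related Work}

Velocity error is converted to Wasserstein error by \citet{albergo} and \citet{benton}, and under a one-sided Lipschitz bound by \citet{steph}. Nonparametric guarantees include the nearly minimax ERM rates of \citet{gao} and the analyses of gradient descent on wide networks by \citet{he} and \citet{anand}. Those papers also control the approximation error, which we keep as an explicit term.

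Dimension-free generalization under curvature has mostly been studied through algorithmic stability. \citet{charles} and \citet{lei} treat PL losses, the latter with an $O(1/N)$ rate in expectation. High-probability bounds with logarithmic factors are given by \citet{klochkov} for strongly convex Lipschitz losses, and by \citet{zhu} through uniform stability of gradients. Uniform convergence of gradients gives fast rates once $N$ exceeds the parameter count \citep{xu}. \citet{nguyen} show that, on a constrained domain, the ordinary PL inequality does not give a dimension-free bound for every ERM selection. They also consider an empirical normal-cone form of the inequality, which their example violates and which is the form used here. Our argument needs no stability bound, no uniform Lipschitz constant and no uniqueness of minimizers. It also uses no information about datasets on which the inequality fails.

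Several ingredients are borrowed. The resampled block is a ghost sample in the sense of \citet{vc}, and the Jensen step in Lemma~\ref{lem:exchange} is familiar from the forking lemma \citep{bellare}. The Moreau-envelope analysis of projected SGD is due to \citet{davis}, and \citet{fatkhullin} use it under a proximal PL condition. We carry it to higher moments with the martingale inequality of \citet{ricard} and \citet{huang}. The example in Proposition~\ref{prop:uc} is in the spirit of \citet{feldman}.

\section{Preliminaries and Problem Formulation}

\paragraph{Probability path.}
Let $(X_0,X_1)$ be any coupling of laws $\pi_0,\pi_1$ on $\R^d$ with finite second moments. Let $X_t=I_t(X_0,X_1)$, where the measurable map $I$ is continuously differentiable in $t$ and joins $X_0$ to $X_1$. The main example is the linear path $(1-t)X_0+tX_1$. A training sample is $Z=(X_0,X_1,t)$, with $t$ independent and uniform on $[0,1]$. We assume $\E\|\dot X_t\|^2<\infty$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|Y\|_q=(\E\|Y\|^q)^{1/q}$.

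\paragraph{Population and empirical objectives.}
The marginal velocity is $u^\star(x,t)=\E[\dot X_t\mid X_t=x,\,t]$. Fields written without arguments are evaluated at $(X_t,t)$. For a class $\{u_\theta:\theta\in\Theta\}$ and an i.i.d.\ dataset $\cD=(Z_1,\dots,Z_N)$, put
\[
\ell_\theta(Z)=\|u_\theta-\dot X_t\|^2,\qquad L(\theta)=\E\ell_\theta(Z),\qquad \hL_N(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(Z_i).
\]
With $L^\star=\E\|u^\star-\dot X_t\|^2$, orthogonality of conditional expectation gives
\[
\cE(\theta):=L(\theta)-L^\star=\E\|u_\theta-u^\star\|^2 .
\]

\paragraph{Training algorithm.}
Fix $0<\mu\le\alpha$ and $\theta_0\in\Theta$. With independent uniform indices $i_k\in\{1,\dots,N\}$ and the Euclidean projection $\Pi_\Theta$, run
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta_k\nabla\ell_{\theta_k}(Z_{i_k})\big),\qquad \eta_k=\frac{2}{\mu(k+\gamma)},\qquad\gamma=\frac{2\alpha}{\mu}.
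\end{equation}
These are the updates and stepsizes of \citet{gaur}, whose $\mu_{\min},\alpha_{\max}$ are our $\mu,\alpha$.

\paragraph{Problem statement.}
Let $\widehat\pi_1^\theta$ be the law of $Y_1$, where $\dot Y_t=u_\theta(Y_t,t)$ and $Y_0\sim\pi_0$. We want to bound $W_2(\widehat\pi_1^{\theta_T},\pi_1)$ for all $N,T\ge1$.

\section{Our Approach}

\subsection{Assumptions}

\begin{assumption}[Velocity class and gradient moments]\label{as:class}
The set $\Theta\subset\R^P$ is nonempty, compact and convex. For $\theta$ in an open set $U\supset\Theta$, the field $u_\theta(x,t)$ and its Jacobian $J_\theta=\partial_\theta u_\theta$ are jointly continuous, and $\E\sup_{U}(\|u_\theta\|^2+\|J_\theta\|^2)<\infty$. For some $q\ge2$ and $\sigma_q\in(0,\infty)$,
\[
G(Z):=\sup_{\theta\in\Theta}\|\nabla\ell_\theta(Z)-\nabla L(\theta)\|\quad\text{satisfies}\quad\|G\|_q\le\sigma_q .
\]
\end{assumption}

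We write
\[
\beta=\sup_{\theta\in\Theta}\|\E J_\theta^\top J_\theta\|,\qquad \kappa=\max\{1,\beta/\mu\},\qquad \hs_q=\Big(\frac1N\sum_{i=1}^NG(Z_i)^q\Big)^{1/q}.
\]

\begin{assumption}[Approximation error]\label{as:approx}
A minimizer $\theta^\star$ of $L$ over $\Theta$ satisfies $\cE(\theta^\star)\le\ea$.
\end{assumption}

\begin{assumption}[One-sided stability]\label{as:flow}
For each $\theta\in\Theta$, the learned ODE has a unique solution on $[0,1]$ from every initial point. Moreover, $\langle u_\theta(x,t)-u_\theta(y,t),x-y\rangle\le\lambda_\theta(t)\|x-y\|^2$ for all $x,y,t$, where $\lambda_\theta\ge0$ and $\exp\int_0^1\lambda_\theta\le\Kf$.
\end{assumption}

To state the curvature condition, let $\mathcal N_\Theta(\theta)$ be the normal cone of $\Theta$ at $\theta$, and set
\[
s_\theta(g)=\min\{\|g+n\|:n\in\mathcal N_\Theta(\theta)\}.
\]
The function $s_\theta$ is $1$-Lipschitz and positively homogeneous. If $\theta$ minimizes a differentiable $F$ over $\Theta$, then $s_\theta(\nabla F(\theta))=0$. For $\zeta\ge0$, we say that $F$ satisfies $\PL(\mu,\zeta)$ if
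\[
F(\theta)-\min_\Theta F\le\frac{s_\theta(\nabla F(\theta))^2}{2\mu}+\zeta\qquad\text{for all }\theta\in\Theta .
\]
A positive slack $\zeta$ allows spurious local minima of height at most $\zeta$. Fix $\overline e_0\ge0$. Let $\cG_N(\zeta)$ be the event that
\begin{enumerate}
\item[(i)] $\hL_N$ satisfies $\PL(\mu,\zeta)$;
\item[(ii)] $\nabla\hL_N$ is $\alpha$-Lipschitz on $\Theta$;
\item[(iii)] $\hL_N(\theta_0)-\min_\Theta\hL_N\le\overline e_0$.
\end{enumerate}

\begin{assumption}[Empirical constants do not degenerate]\label{as:pl}
$\limsup_{n\to\infty}\PP(\cG_n(0))>0$.
\end{assumption}

Theorem~\ref{thm:single} does not use Assumption~\ref{as:pl}.

\subsection{Neural Velocity Class}\label{sec:nn}

We check that these assumptions follow from those of \citet{gaur}. They use the linear path and fully connected networks with bounded parameters and $C^2$ activations with bounded derivatives. The hidden units of such a network grow at most linearly in $x$. Each entry of $J_\theta$ is one hidden unit, input or constant, multiplied by a bounded back-propagation factor. Hence $\|u_\theta(x,t)\|+\|J_\theta(x,t)\|\le C(1+\|x\|)$, and
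\[
G(Z)\le C'(1+\|X_0\|+\|X_1\|)^2 .
\]
Assumption~\ref{as:class} thus holds when the endpoints have $2q$ moments. Fourth moments give $q=2$, and sub-exponential tails give $\sigma_q=O(q^2)$ for every $q$. Their two-sided Lipschitz bound implies Assumption~\ref{as:flow}.

Their proximal PL condition \citep{karimi} is $\PL(\mu,0)$ with $s_\theta(g)^2$ replaced by
\[
-2\alpha_N\min_{\theta'\in\Theta}\Big[\langle g,\theta'-\theta\rangle+\frac{\alpha_N}2\|\theta'-\theta\|^2\Big],
\]
where $\alpha_N$ is the empirical smoothness constant. For $n\in\mathcal N_\Theta(\theta)$ we have $\langle g,\theta'-\theta\rangle\ge\langle g+n,\theta'-\theta\rangle$, so this quantity is at most $\|g+n\|^2$. Their condition therefore implies ours. Their uniform-in-$N$ assumption then gives $\inf_n\PP(\cG_n(0))>0$, and so Assumption~\ref{as:pl}.

\subsection{Error Decomposition}

Lemma~\ref{lem:flow} gives $W_2(\widehat\pi_1^\theta,\pi_1)\le\Kf\sqrt{\cE(\theta)}$ without any assumption on the ODE driven by $u^\star$. Next, $\|J_\theta v\|_2\le\sqrt\beta\|v\|$ for every fixed $v$, and $\nabla L(\theta)=2\E J_\theta^\top(u_\theta-u^\star)$. The Minkowski and Cauchy--Schwarz inequalities therefore give
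\begin{equation}\label{eq:beta}
\big|\sqrt{\cE(\theta)}-\sqrt{\cE(\theta')}\big|\le\sqrt\beta\,\|\theta-\theta'\|,\qquad\|\nabla L(\theta)\|^2\le4\beta\,\cE(\theta).
\end{equation}
With $\widehat\Theta_N=\argmin_\Theta\hL_N$, it follows that
\begin{equation}\label{eq:decomp}
\sqrt{\cE(\theta_T)}\le\max_{\theta\in\widehat\Theta_N}\sqrt{\cE(\theta)}+\sqrt\beta\,\dist(\theta_T,\widehat\Theta_N).
\end{equation}
The first term is statistical and involves every empirical minimizer. The second is an optimization error.

\subsection{Statistical Control by Block Exchange}

Fix a measurable reference function $\ell^{\mathrm{ref}}(Z)$ and put $h_\theta=\ell_\theta-\ell^{\mathrm{ref}}$. For a list $B$ of samples, let $H_B(\theta)$ be the average of $h_\theta$ over $B$. For $S=\cD$, the functions $H_S$ and $\hL_N$ differ by a constant.

Let $1\le m\le N$ and $\rho=m/N$. For a set $\cI$ of $m$ indices, let $S_\cI$ be the corresponding block of $S$. Let $B$ be a fresh i.i.d.\ block of size $m$. Define the penalized in-sample and out-of-sample losses
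\begin{align*}
\Pin(\theta;S,\cI)&=H_{S_\cI}(\theta)+\frac{\big(s_\theta(\nabla H_S(\theta))+\rho\|\nabla H_{S_\cI}(\theta)-\nabla H_S(\theta)\|\big)^2}{\mu\rho}+\frac\zeta\rho,\\
\Pout(\theta;B)&=H_B(\theta)-\frac\rho\mu\|\nabla H_B(\theta)\|^2 .
\end{align*}
We write $\PP_\cI$ and $\E_\cI$ for a uniformly random $\cI$, with $S$ held fixed.

\begin{lemma}[Block exchange]\label{lem:exchange}
Let $\Omega\subset\Theta$ be closed, let $\tau:\Omega\to\R$ be continuous, and let $p>0$. Suppose that on an event $\mathcal A$, the loss $\hL_N$ satisfies $\PL(\mu,\zeta)$ and some $\theta\in\Omega$, which may depend on $S$, satisfies $\PP_\cI\big(\Pin(\theta;S,\cI)\le\tau(\theta)\big)\ge p$. Then
\[
\PP(\mathcal A)\le\frac2p\,\sup_{\theta\in\Omega}\PP\big(\Pout(\theta;B)\le\tau(\theta)\big).
\]
\end{lemma}

The supremum is outside the probability, so no net is needed. We take $\Omega$ to be the set of parameters with large population risk. An empirical minimizer in $\Omega$ has a small loss on a block of its own data, whereas any fixed $\theta\in\Omega$ has a large loss on fresh data. The proof is in Appendix~\ref{app:stat}.

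\subsection{Optimization Control}

When the projection is active, the step $\theta_{k+1}-\theta_k$ is biased and the usual PL recursion fails. We track the Moreau envelope of the training loss instead:
\[
F=\hL_N-\min_\Theta\hL_N,\qquad\varphi(\theta)=\min_{y\in\Theta}\big\{F(y)+2\alpha\|y-\theta\|^2\big\}.
\]
After one step, $\varphi$ is bounded by the squared norm of a predictable vector plus centered noise. Every moment of $\varphi(\theta_k)$ therefore satisfies a recursion of the same form as its mean.

\section{Theoretical Results}

Define
\[
\Co=\frac{9\alpha\overline e_0}{\mu}+\frac{64\,q\,\alpha\sigma_q^2}{\mu^2}.
\]

\begin{theorem}[Optimal finite-sample and finite-time guarantee]\label{thm:main}
Let Assumptions~\ref{as:class}--\ref{as:pl} hold. For $N,T\ge1$ and $\delta\in(0,1)$, put $\delta_{\mathrm{opt}}=1-\PP(\cG_N(0))$ and
\[
\mathfrak R_{N,T}=\Big(\frac{10}\delta\Big)^{1/q}\sqrt\kappa\left(46\,\sigma_q\sqrt{\frac q{\mu N}}+2\sqrt{\frac\Co T}\right).
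\]
With probability at least $1-\delta-\delta_{\mathrm{opt}}$ over the dataset and the SGD indices, the last iterate of \eqref{eq:sgd} satisfies $\sqrt{\cE(\theta_T)}\le\sqrt\ea+\mathfrak R_{N,T}$ and
\begin{equation}\label{eq:main}
W_2(\widehat\pi_1^{\theta_T},\pi_1)\le\Kf\big(\sqrt\ea+\mathfrak R_{N,T}\big).
\end{equation}
Also, with probability at least $1-\delta-\delta_{\mathrm{opt}}$ over the dataset, the right side of \eqref{eq:main} bounds $\E[W_2^2(\widehat\pi_1^{\theta_T},\pi_1)\mid\cD]^{1/2}$.
\end{theorem}

\begin{remark}[Sample-complexity consequence]
The error is at most $\Kf\sqrt\ea+\epsilon$ as soon as
\[
N\ge C\,\delta^{-2/q}\,\frac{\Kf^2\,\kappa\,q\,\sigma_q^2}{\mu\,\epsilon^2},\qquad T\ge C\,\delta^{-2/q}\,\frac{\Kf^2\,\kappa\,\Co}{\epsilon^2},
\]
for a universal $C$. Since $\Co\ge q\sigma_q^2/\mu$, the requirement on $N$ never exceeds the requirement on $T$. For sub-exponential data, the choice $q=\log(10/\delta)$ makes the dependence on $1/\delta$ polylogarithmic.
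\end{remark}

For the second theorem, let $Q=\max\{\|\dot X_t-u^\star\|,\ \sup_{\Theta}\|u_\theta-u^\star\|\}$.

\begin{theorem}[Single dataset, PL with slack]\label{thm:single}
Fix $N,T\ge1$, $\zeta\ge0$ and $\delta\in(0,1)$. Let Assumptions~\ref{as:class}--\ref{as:flow} hold with $q=2\log(10N/\delta)$, and suppose $\|Q^2\|_q\le M_q\in(0,\infty)$. Outside an event of probability at most $\delta$, if $\cG_N(\zeta)$ occurs, then
\[
\frac{W_2^2(\widehat\pi_1^{\theta_T},\pi_1)}{\Kf^2}\le\cE(\theta_T)\le C\left[\ea+\kappa\zeta+\frac qN\Big(\kappa M_q+\frac{\sigma_q^2}\mu\Big)+\frac{\kappa\,\Co}T\right],
\]
where $C$ is universal.
\end{theorem}

No lower bound on $\PP(\cG_N(\zeta))$ is assumed. For the networks of Section~\ref{sec:nn} with sub-exponential data, Jensen's inequality gives $\|u^\star\|_{2q}\le\|\dot X_t\|_{2q}$, so $M_q=O(q^2)$. Hence $N,T=\widetilde O(\epsilon^{-2})$ suffice.

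\begin{proposition}[Matching lower bound]\label{prop:lower}
Let $\pi_0=N(0,I_d)$ and $\pi_1=N(b,I_d)$ with unknown $\|b\|\le1$. Use the independent coupling and the linear path.
\begin{enumerate}
\item[(a)] There is a velocity class for which Theorem~\ref{thm:main} gives $W_2\le C_\delta\sqrt{d/\min\{N,T\}}$ for every $b$, with $\delta_{\mathrm{opt}}\le C/N$. Here $C$ is universal and $C_\delta$ depends only on $\delta$.
\item[(b)] Suppose $n=\min\{N,T\}\ge d$. For every algorithm that inspects at most $T$ of the $N$ samples, there is a $b$ for which its $W_2$ error is at least $\sqrt{d/(20n)}$ with probability at least $1/10$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Uniform convergence can fail]\label{prop:uc}
There are a flow-matching problem and classes with $P=2,3,\dots$ parameters that satisfy Assumptions~\ref{as:class}--\ref{as:pl}, with $\ea=0$, $\delta_{\mathrm{opt}}\le C/N$ and all constants independent of $P$, and that have the following property. For a universal $c>0$ and every fixed $N$,
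\[
\lim_{P\to\infty}\PP\Big(\sup_{\Theta}|L-\hL_N|\ge c\Big)=1 .
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}. They use explicit classes allowed by Assumption~\ref{as:class}, rather than fully connected networks.

\begin{remark}[Status of the constants]\label{rem:constants}
The quantities $\sigma_q,\beta,\mu,\alpha,\Kf$ can depend on the architecture and on $d$. In particular, $\sigma_q^2/\mu$ acts as an effective dimension, and it can exceed $P$ for an ill-conditioned model. Our statistical term is therefore not smaller than that of \citet{sahoo} in every finite instance, and theirs needs no PL condition. When both sets of assumptions hold, their bound on empirical minimizers can be inserted in \eqref{eq:decomp}, so the smaller of the two applies to $\theta_T$. Compared with \citet{gaur}, our constant in the requirement on $T$ has an extra factor $\kappa$. It also uses the envelope $G$ in place of a variance bound along the trajectory.
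\end{remark}

The theorems follow from three lemmas.

\begin{lemma}[Statistical error of all minimizers]\label{lem:stat}
Let Assumptions~\ref{as:class}, \ref{as:approx} and \ref{as:pl} hold, and put $\omega=\sqrt q\,\sigma_q(10/\delta)^{1/q}$. Outside an event of probability at most $9\delta/10$, we have $\hs_q\le(10/\delta)^{1/q}\sigma_q$ and, if $\cG_N(0)$ occurs,
\[
\max_{\theta\in\widehat\Theta_N}\sqrt{\cE(\theta)}\le\sqrt\ea+46\,\omega\sqrt{\frac\kappa{\mu N}} .
\]
\end{lemma}

\begin{lemma}[Statistical error of nearly stationary points]\label{lem:stat2}
In the setting of Theorem~\ref{thm:single}, fix $z\ge\zeta$. Outside an event of probability at most $0.53\,\delta$, if $\cG_N(\zeta)$ occurs, then every $\theta\in\Theta$ with
\begin{equation}\label{eq:near}
F(\theta)\le z,\qquad s_\theta(\nabla F(\theta))^2\le2\mu z
\end{equation}
satisfies $\cE(\theta)\le C_1\big[\ea+\kappa z+\frac qN(\kappa M_q+\sigma_q^2/\mu)\big]$, where $C_1$ is universal.
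\end{lemma}

\begin{lemma}[Optimization error]\label{lem:opt}
Let Assumption~\ref{as:class} hold, and let $\widehat C$ be $\Co$ with $\hs_q$ in place of $\sigma_q$. On $\cG_N(\zeta)$,
\[
\E\big[\varphi(\theta_T)^{q/2}\mid\cD\big]^{2/q}\le\zeta+\widehat C/T .
\]
Consequently, $\|\mathbf 1_{\cG_N(\zeta)}\varphi(\theta_T)\|_{q/2}\le\zeta+\Co/T$.
\end{lemma}

The statistical lemmas are proved in Appendix~\ref{app:stat}, and the optimization lemma in Appendix~\ref{app:opt}. For Theorem~\ref{thm:main}, Lemma~\ref{lem:stat} bounds the first term of \eqref{eq:decomp}, while Lemma~\ref{lem:opt} and quadratic growth bound the second. For Theorem~\ref{thm:single}, a proximal point of $\theta_T$ replaces the nearest minimizer. Appendix~\ref{app:thm} gives the details.

\section{Conclusion}

The PL condition that makes a flow-matching loss trainable also controls its statistical error. Projected SGD on a fixed dataset reaches Wasserstein accuracy $\epsilon$, above the approximation floor, with $O(\epsilon^{-2})$ samples and steps. Neither exponent can be lowered, and the complexity of the class enters only through curvature and moment constants.

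The PL condition remains a hypothesis, and we have not verified it for practical architectures. Its single-dataset form with slack may be easier to establish. We also do not know whether the factors of $\kappa$ are necessary. Finally, our bounds concern the exact learned flow, so the error of a numerical solver must be added separately.

\appendix

\section{Proofs of the Statistical Lemmas}\label{app:stat}

We work with completed probability measures. Events defined by the existence of a parameter are projections of Borel sets and so are measurable. The Jankov--von Neumann theorem provides a measurable choice of that parameter.

\subsection{Proof of Lemma~\ref{lem:exchange}}

Let $A_\cI$ be the set of datasets that satisfy $\PL(\mu,\zeta)$ and admit a $\theta\in\Omega$ with $\Pin(\theta;S,\cI)\le\tau(\theta)$. By exchangeability, $\PP(A_\cI)$ does not depend on $\cI$. Each dataset in $\mathcal A$ belongs to at least a fraction $p$ of the sets $A_\cI$. Hence
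\begin{equation}\label{eq:avg}
p\,\PP(\mathcal A)\le\PP(A),
\end{equation}
where $A=A_\cI$ and, from now on, $\cI$ consists of the last $m$ indices. For $S\in A$, choose a witness $\theta(S)$ measurably.

Write $S=(S_0,B)$ and $S'=(S_0,B')$, where $B$ is the last block and $B'$ is an independent fresh block. Given $S_0$, the two datasets are i.i.d. Jensen's inequality gives
\begin{equation}\label{eq:fork}
\PP(S\in A,\ S'\in A)=\E\big[\PP(S\in A\mid S_0)^2\big]\ge\PP(A)^2 .
\end{equation}
Suppose both datasets lie in $A$, and put $\theta=\theta(S)$ and $\theta'=\theta(S')$. Since $H_{S'}=H_S+\rho(H_{B'}-H_B)$,
\[
\nabla H_{S'}=(1-\rho)\nabla H_S-\rho(\nabla H_B-\nabla H_S)+\rho\nabla H_{B'} .
\]
Thus $s_\theta(\nabla H_{S'}(\theta))\le D+\rho\|\nabla H_{B'}(\theta)\|$, where $D=s_\theta(\nabla H_S(\theta))+\rho\|\nabla H_B(\theta)-\nabla H_S(\theta)\|$. The PL inequality for $S'$, applied at $\theta$, gives
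\begin{align*}
H_{S'}(\theta)-H_{S'}(\theta')&\le\frac{D^2}\mu+\zeta+\frac{\rho^2}\mu\|\nabla H_{B'}(\theta)\|^2\\
&=\rho\big[\Pin(\theta;S,\cI)-H_B(\theta)\big]+\rho\big[H_{B'}(\theta)-\Pout(\theta;B')\big].
\end{align*}
Subtract $\rho(H_{B'}(\theta)-H_B(\theta))=H_{S'}(\theta)-H_S(\theta)$ from both sides, and use $\Pin\le\tau(\theta)$. This yields
\[
H_S(\theta)-H_{S'}(\theta')\le\rho\big[\tau(\theta)-\Pout(\theta;B')\big].
\]
Exchanging $B$ and $B'$ preserves the joint law and the event $\{S,S'\in A\}$, and it reverses the sign of the left side. So the left side is nonnegative on at least half of that event. Therefore
\begin{align*}
\PP(S,S'\in A)&\le2\,\PP\big(S\in A,\ \Pout(\theta(S);B')\le\tau(\theta(S))\big)\\
&\le2\,\PP(A)\sup_{\theta\in\Omega}\PP\big(\Pout(\theta;B')\le\tau(\theta)\big),
\end{align*}
where the last step uses the independence of $B'$ and $S$. Combining this with \eqref{eq:fork} and \eqref{eq:avg} proves the lemma.\qed

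\subsection{Proof of Lemma~\ref{lem:stat}}

Take $\ell^{\mathrm{ref}}=\ell_{\theta^\star}$ and $\zeta=0$. Put $\Delta(\theta)=L(\theta)-L(\theta^\star)=\E h_\theta$ and $\Theta^\star=\argmin_\Theta L$.

\paragraph{Step 1: the population loss satisfies $\PL(\mu,0)$.}
Fix $\theta$. On $\cG_n(0)$,
\[
\hL_n(\theta)-\hL_n(\theta^\star)\le s_\theta(\nabla\hL_n(\theta))^2/(2\mu).
\]
The two sides converge in probability to $\Delta(\theta)$ and $s_\theta(\nabla L(\theta))^2/(2\mu)$. If the limits violated the inequality, then $\PP(\cG_n(0))\to0$, contrary to Assumption~\ref{as:pl}. Lemma~\ref{lem:qg} now gives $\dist(\theta,\Theta^\star)^2\le2\Delta(\theta)/\mu$.

\paragraph{Step 2: all population minimizers have the same loss function.}
Let $\vartheta_1,\vartheta_2\in\Theta^\star$. Since $s_{\vartheta_j}(\nabla L(\vartheta_j))=0$, on $\cG_n(0)$ we have
\[
|\hL_n(\vartheta_1)-\hL_n(\vartheta_2)|\le\frac1{2\mu}\max_{j}\|\nabla\hL_n(\vartheta_j)-\nabla L(\vartheta_j)\|^2 .
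\]
The right side has expectation $O(1/n)$, so it is below $n^{-3/4}$ with probability tending to one. The variable $\ell_{\vartheta_1}-\ell_{\vartheta_2}$ is centered, and its absolute value is at most $G\|\vartheta_1-\vartheta_2\|\in L^2$. If its variance were positive, the central limit theorem would put the left side above $n^{-3/4}$ with probability tending to one. This again contradicts Assumption~\ref{as:pl}. Hence $\ell_{\vartheta_1}=\ell_{\vartheta_2}$ almost surely. By continuity and separability, one null set serves for all of $\Theta^\star$.

We may therefore replace $\theta^\star$ in $h_\theta$ by a point of $\Theta^\star$ nearest to $\theta$. Integrating $\nabla\ell-\nabla L$ along the segment to that point gives, almost surely,
\begin{equation}\label{eq:bern}
|h_\theta(Z)-\Delta(\theta)|\le G(Z)\sqrt{2\Delta(\theta)/\mu}\qquad\text{for all }\theta\in\Theta .
\end{equation}

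\paragraph{Step 3: choice of the block size.}
Put $\delta'=\delta/10$ and
\[
a=\sqrt{\cE(\theta^\star)},\qquad r=46\,\omega\sqrt{\frac\kappa{\mu N}},\qquad x=r^2+2ar,\qquad\Omega=\{\theta\in\Theta:\Delta(\theta)\ge x\}.
\]
Since $\cE=\Delta+a^2$, we have $\sqrt{\cE}\le a+r$ outside $\Omega$. By Markov's inequality, the event $\mathcal V=\{\hs_q\le\sigma_q(\delta')^{-1/q}\}$ has probability at least $1-\delta'$. On $\mathcal V$, the empirical mean of $G^2$ is at most $\omega^2$. It suffices to show that
\[
\mathcal A=\cG_N(0)\cap\mathcal V\cap\{\widehat\Theta_N\cap\Omega\ne\emptyset\}
\]
has probability at most $8\delta'$.

Every $\theta\in\widehat\Theta_N$ has $H_S(\theta)\le0$. On $\mathcal V$, \eqref{eq:bern} then gives $\Delta(\theta)\le\omega\sqrt{2\Delta(\theta)/\mu}$, that is, $\Delta(\theta)\le2\omega^2/\mu$. So $\mathcal A$ is null if $x>2\omega^2/\mu$, and we may assume $x\le2\omega^2/\mu$. Set
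\[
m=\Big\lceil\frac{64\omega^2}{\mu x}\Big\rceil\le\frac{66\omega^2}{\mu x},\qquad v=\frac{\omega^2}{\mu m}\le\frac x{64}.
\]
Because $66\cdot32\le46^2$ and $r^2(x+a^2)=r^2(a+r)^2\le x^2$,
\begin{equation}\label{eq:rho}
\rho=\frac mN\le\frac{r^2}{32\kappa x}\le\frac{x}{32\kappa(x+a^2)} .
\end{equation}
In particular $m\le N$. We apply Lemma~\ref{lem:exchange} with $\tau(\theta)=\Delta(\theta)/2$, writing $\Delta$ for $\Delta(\theta)$.

\paragraph{Step 4: a block of the training data.}
On $\mathcal A$, take $\theta\in\widehat\Theta_N\cap\Omega$. Then $H_S(\theta)\le0$ and $s_\theta(\nabla H_S(\theta))=0$. The variance of a sample mean without replacement is at most its variance with replacement. By \eqref{eq:bern} and the definition of $G$,
\[
\E_\cI|H_{S_\cI}(\theta)-H_S(\theta)|^2\le2\Delta v,\qquad\E_\cI\|\nabla H_{S_\cI}(\theta)-\nabla H_S(\theta)\|^2\le\mu v .
\]
With $\PP_\cI$-probability at least $1/2$, both squared deviations are at most four times these bounds. Since $v\le\Delta/64$, we then have
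\[
\Pin\le\sqrt{8\Delta v}+4\rho v\le\Big(\frac1{\sqrt8}+\frac1{16}\Big)\Delta\le\frac\Delta2 .
\]
The hypothesis of Lemma~\ref{lem:exchange} thus holds with $p=1/2$.

\paragraph{Step 5: a fresh block.}
Fix $\theta\in\Omega$. By Lemma~\ref{lem:moment}, \eqref{eq:bern} and Markov's inequality, with probability at least $1-2\delta'$,
\[
|H_B(\theta)-\Delta|\le\sqrt{2\Delta v},\qquad\|\nabla H_B(\theta)-\nabla L(\theta)\|^2\le\mu v .
\]
By \eqref{eq:beta}, it follows that $\|\nabla H_B(\theta)\|^2\le8\beta(\Delta+a^2)+2\mu v$. Since $\Delta\ge x$, \eqref{eq:rho} gives $8\rho\kappa(\Delta+a^2)\le\Delta/4$. Hence
\[
\Pout\ge\Delta-\sqrt{2\Delta v}-\frac\Delta4-2v\ge\Big(1-\frac1{\sqrt{32}}-\frac14-\frac1{32}\Big)\Delta>\frac\Delta2 .
\]
Lemma~\ref{lem:exchange} yields $\PP(\mathcal A)\le4\cdot2\delta'$, as required.\qed

\subsection{Proof of Lemma~\ref{lem:stat2}}

Let $x$ be the claimed bound and $\Omega=\{\theta\in\Theta:\cE(\theta)\ge x\}$. Each comparison with $x$ below holds once the universal constant $C_1$ is large enough. If $N<64\kappa$, then $\cE\le\E Q^2\le M_q\le x$ and there is nothing to prove. Otherwise take $m=\lfloor N/(64\kappa)\rfloor$, so that
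\[
\frac1{128\kappa}\le\rho\le\frac1{64\kappa}.
\]
Put $\xi=\dot X_t-u^\star$, $f_\theta=u_\theta-u^\star$ and $\ell^{\mathrm{ref}}=\|\xi\|^2$. Then $h_\theta=\|f_\theta\|^2-2\langle f_\theta,\xi\rangle$, and
\[
\E h_\theta=\cE(\theta),\qquad h_\theta\ge-Q^2,\qquad|h_\theta|\le3Q\|f_\theta\|\le3Q^2 .
\]

\paragraph{Step 1: deviation at a fixed parameter.}
Let $R^2=eM_q$ and $p_0=e^{-q}=\delta^2/(100N^2)$. Then $\E(Q^2/R^2)^q\le p_0$, so $\PP(Q>R)\le p_0$. The variable $h_\theta\mathbf1_{\{Q\le R\}}$ is bounded by $3R^2$ and has second moment at most $9R^2\cE(\theta)$. Its mean is within $3R^2p_0$ of $\cE(\theta)$. Apply Bernstein's inequality to it, on a list $B$ of $n\le N$ i.i.d.\ samples. With probability at least $1-(N+2)p_0$, all the samples have $Q\le R$ and
\begin{equation}\label{eq:fixed}
|H_B(\theta)-\cE(\theta)|\le\sqrt{\frac{18R^2\cE(\theta)q}n}+\frac{4R^2q}n+3R^2p_0\le\frac{\cE(\theta)}8+\frac{41R^2q}n .
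\end{equation}

\paragraph{Step 2: a block of the training data.}
Let $\mathcal W$ be the event that all $N$ samples have $Q\le R$, that $\hs_q\le e\sigma_q$, and that $H_S(\theta^\star)\le\frac98\ea+41R^2q/N$. By Step~1 and Markov's inequality, $\PP(\mathcal W^c)\le(N+3)p_0\le4Np_0$.

Let $\mathcal A$ be the event that $\mathcal W\cap\cG_N(\zeta)$ occurs and some $\theta\in\Omega$ satisfies \eqref{eq:near}. For this $\theta$ we have $H_S(\theta)\le H_S(\theta^\star)+z$ and $\E_\cI\|\nabla H_{S_\cI}(\theta)-\nabla H_S(\theta)\|^2\le e^2\sigma_q^2/m$. Therefore
\[
\E_\cI\Pin\le H_S(\theta^\star)+z+\frac{4z}\rho+\frac{2e^2\sigma_q^2}{\mu N}+\frac\zeta\rho\le\frac x4 .
\]
Also $\Pin+R^2\ge0$ and $x\ge R^2/N$. Markov's inequality gives
\[
\PP_\cI(\Pin\le x/2)\ge1-\frac{x/4+R^2}{x/2+R^2}=\frac{x}{2x+4R^2}\ge\frac1{6N}.
\]

\paragraph{Step 3: a fresh block.}
Fix $\theta\in\Omega$. By Lemma~\ref{lem:moment}, $\|\nabla H_B(\theta)-\nabla L(\theta)\|^2\le e^2q\sigma_q^2/m$ with probability at least $1-p_0$. Combine this with \eqref{eq:fixed} and \eqref{eq:beta}. With probability at least $1-4Np_0$,
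\[
\Pout\ge\Big(\frac78-8\rho\kappa\Big)\cE(\theta)-\frac{41R^2q}m-\frac{2e^2q\sigma_q^2}{\mu N}>\frac{3x}4-\frac x4=\frac x2 .
\]
Lemma~\ref{lem:exchange}, with $\tau\equiv x/2$ and $p=1/(6N)$, gives $\PP(\mathcal A)\le48N^2p_0$. Thus $\PP(\mathcal A)+\PP(\mathcal W^c)\le52N^2p_0\le0.53\,\delta$.\qed

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Condition on a dataset in $\cG_N(\zeta)$. All moments below are over the SGD indices. Let $g_k=\nabla\ell_{\theta_k}(Z_{i_k})$ and $\xi_k=g_k-\nabla F(\theta_k)$. The noise $\xi_k$ is centered given the past, and
\[
\|\xi_k\|\le G(Z_{i_k})+\frac1N\sum_iG(Z_i),\qquad\text{so}\qquad\|\xi_k\|_q\le2\hs_q .
\]
Put $a_k=\|\varphi(\theta_k)\|_{q/2}$ and $k_0=\lceil3\gamma\rceil\le7\alpha/\mu$. We prove that
\begin{equation}\label{eq:induct}
a_k\le\zeta+\frac{\widehat C}{k+\gamma}\qquad\text{for all }k\ge0 .
\end{equation}

\paragraph{Step 1: the iterates up to $k_0$.}
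Let $d_k=\theta_{k+1}-\theta_k$. The variational inequality for the projection gives $\langle g_k,d_k\rangle\le-\|d_k\|^2/\eta_k$. By smoothness and $\eta_k\le1/\alpha$,
\[
F(\theta_{k+1})\le F(\theta_k)-\langle\xi_k,d_k\rangle-\frac{\|d_k\|^2}{2\eta_k}\le F(\theta_k)+\frac{\|\xi_k\|^2}{2\alpha}.
\]
Since $\varphi\le F$, Minkowski's inequality gives $a_k\le\overline e_0+14\hs_q^2/\mu$ for $k\le k_0$. For these $k$ we have $k+\gamma\le9\alpha/\mu$. As $9\cdot14\le64q$, \eqref{eq:induct} holds for $k\le k_0$.

\paragraph{Step 2: contraction of the envelope.}
Let $k\ge k_0$, so that $\eta=\eta_k\le1/(4\alpha)$. Write $\theta=\theta_k$. Let $y$ attain the minimum defining $\varphi(\theta)$, which is unique by strong convexity, and put $D=\|\theta-y\|$. Optimality of $y$ means that
\[
n:=4\alpha(\theta-y)-\nabla F(y)\in\mathcal N_\Theta(y).
\]
It follows that $s_y(\nabla F(y))\le4\alpha D$. The PL inequality and $\mu\le\alpha$ then give
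\begin{equation}\label{eq:envpl}
\varphi(\theta)=F(y)+2\alpha D^2\le\zeta+10\alpha^2D^2/\mu .
\end{equation}
It also follows that $y=\Pi_\Theta(y+\eta n)$. Since the projection is nonexpansive, $\|\theta_{k+1}-y\|\le\|w-\eta\xi_k\|$, where
\[
w=(1-4\alpha\eta)(\theta-y)-\eta\big(\nabla F(\theta)-\nabla F(y)\big).
\]
Smoothness gives $\|w\|^2\le(1-3\alpha\eta)^2D^2\le(1-\frac{15}4\alpha\eta)D^2$. Put $c_k=\frac34\mu\eta=\frac3{2(k+\gamma)}\le1$. By \eqref{eq:envpl},
\begin{equation}\label{eq:contract}
F(y)+2\alpha\|w\|^2\le\varphi(\theta)-\tfrac{15}2\alpha^2\eta D^2\le(1-c_k)\varphi(\theta)+c_k\zeta .
\end{equation}

\paragraph{Step 3: the moment recursion.}
In $\R^{1+P}$, let $X=(\sqrt{F(y)},\sqrt{2\alpha}\,w)$ and $Y=(0,-\sqrt{2\alpha}\,\eta\xi_k)$. Using $y$ as a competitor in the definition of $\varphi$ gives $\varphi(\theta_{k+1})\le\|X+Y\|^2$. Moreover, $\E[Y\mid X]=0$. By Lemma~\ref{lem:moment} and \eqref{eq:contract},
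\[
a_{k+1}-\zeta\le(1-c_k)(a_k-\zeta)+8q\alpha\eta_k^2\hs_q^2\le(1-c_k)(a_k-\zeta)+\frac{\widehat C}{2(k+\gamma)^2}.
\]
Suppose \eqref{eq:induct} holds at $k$, and put $j=k+\gamma$. The right side is then at most $\widehat C(j-1)/j^2\le\widehat C/(j+1)$. This proves \eqref{eq:induct} by induction.

The unconditional bound follows from Minkowski's inequality and $\E\hs_q^{\,q}\le\sigma_q^q$.\qed

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:single}}\label{app:thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\cG_N(0)$, let $y$ attain the minimum defining $\varphi(\theta_T)$. Lemma~\ref{lem:qg} and Cauchy--Schwarz give
\[
\dist(\theta_T,\widehat\Theta_N)\le\|\theta_T-y\|+\sqrt{\frac{2F(y)}\mu}\le\sqrt{\Big(\frac1{2\alpha}+\frac2\mu\Big)\varphi(\theta_T)}\le2\sqrt{\frac{\varphi(\theta_T)}\mu}.
\]
Insert this in \eqref{eq:decomp}. On $\cG_N(0)$, and outside the exceptional event of Lemma~\ref{lem:stat},
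\begin{equation}\label{eq:final}
\sqrt{\cE(\theta_T)}\le\sqrt\ea+46\,\omega\sqrt{\frac\kappa{\mu N}}+2\sqrt{\kappa\,\varphi(\theta_T)} .
\end{equation}
By Lemma~\ref{lem:opt} and Markov's inequality, $\mathbf1_{\cG_N(0)}\varphi(\theta_T)\le(10/\delta)^{2/q}\Co/T$ except with probability $\delta/10$. A union bound and Lemma~\ref{lem:flow} give the high-probability statement.

For the conditional statement, note that $\widehat C\le(10/\delta)^{2/q}\Co$ outside the exceptional event of Lemma~\ref{lem:stat}. On $\cG_N(0)$, Lemma~\ref{lem:opt} gives $\E[\varphi(\theta_T)\mid\cD]\le\widehat C/T$. Take conditional $L^2$ norms in \eqref{eq:final} and apply Lemma~\ref{lem:flow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $z=e^2(\zeta+\Co/T)$. By Lemma~\ref{lem:opt}, $\mathbf1_{\cG_N(\zeta)}\varphi(\theta_T)\le z$ except with probability $e^{-q}\le\delta/100$. Suppose that this inequality and $\cG_N(\zeta)$ both hold.

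Let $y$ minimize $F(y)+\frac\mu2\|y-\theta_T\|^2$ over $\Theta$. The minimum value is at most $\varphi(\theta_T)\le z$. Hence $F(y)\le z$ and $\|y-\theta_T\|^2\le2z/\mu$. First-order optimality gives $s_y(\nabla F(y))\le\mu\|y-\theta_T\|$, so $y$ satisfies \eqref{eq:near}. By \eqref{eq:beta},
\[
\cE(\theta_T)\le2\cE(y)+4\kappa z .
\]
Lemma~\ref{lem:stat2} bounds $\cE(y)$ outside an event of probability $0.53\,\delta$, and Lemma~\ref{lem:flow} completes the proof.
\end{proof}

\section{Supplementary Lemmas}

The facts in this section are known. We prove them in the forms used above.

\begin{lemma}[Martingale moments; \citealp{ricard,huang}]\label{lem:moment}
Let $q\ge2$, and let $X,Y\in L^q$ be Euclidean random vectors with $\E[Y\mid X]=0$. Then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$. In particular, the mean of $m$ i.i.d.\ centered vectors $Y_i$ has $L^q$ norm at most $\sqrt{q/m}\,\|Y_1\|_q$.
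\end{lemma}

\begin{proof}
We may assume $\|X\|_q>0$. The convex function $g(s)=\E\|X+sY\|^q$ has $g'(0)=0$, so $g\ge g(0)>0$. The Hessian of $\|x\|^q$ has norm at most $q(q-1)\|x\|^{q-2}$. H\"older's inequality then gives $g''\le q(q-1)g^{1-2/q}\|Y\|_q^2$. Since $2/q\le1$,
\[
(g^{2/q})''\le\tfrac2q\,g^{2/q-1}g''\le2(q-1)\|Y\|_q^2 .
\]
Integrate twice over $[0,1]$. The second claim follows by induction.
\end{proof}

\begin{lemma}[Quadratic growth; cf.\ \citealp{karimi}]\label{lem:qg}
If a $C^1$ function $f$ satisfies $\PL(\mu,0)$, then $f(\theta)-\min_\Theta f\ge\frac\mu2\dist(\theta,\argmin_\Theta f)^2$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Normalize $\min_\Theta f=0$ and take $0<c<\sqrt{\mu/2}$. Let $y$ minimize $\sqrt{f(y)}+c\|y-\theta\|$ over $\Theta$. If $f(y)>0$, first-order optimality gives $s_y(\nabla f(y))\le2c\sqrt{f(y)}<\sqrt{2\mu f(y)}$, which contradicts $\PL(\mu,0)$. So $f(y)=0$. Comparing with the competitor $\theta$ gives $c\|y-\theta\|\le\sqrt{f(\theta)}$. Let $c\uparrow\sqrt{\mu/2}$.
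\end{proof}

\begin{lemma}[Flow stability; cf.\ \citealp{albergo,steph}]\label{lem:flow}
Under Assumption~\ref{as:flow}, $W_2(\widehat\pi_1^\theta,\pi_1)\le\Kf\sqrt{\cE(\theta)}$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
We use the superposition principle \citep[Theorem~8.2.1]{ags}. Let $(\nu_t)_{t\in[0,1]}$ be a narrowly continuous family of probability measures that solves $\partial_t\nu_t+\nabla\cdot(v_t\nu_t)=0$, for a Borel field with $\int_0^1\!\int\|v_t\|^2d\nu_t\,dt<\infty$. Then there is a random absolutely continuous curve $\widetilde X$ such that $\widetilde X_t\sim\nu_t$ for all $t$ and $\frac d{dt}\widetilde X_t=v_t(\widetilde X_t)$ for almost every $t$.

Differentiating $\E\psi(X_t)$ for test functions $\psi$ shows that $\nu_t=\mathrm{Law}(X_t)$ and $v=u^\star$ meet these conditions. Start the learned flow at $Y_0=\widetilde X_0$, and put $D_t=\|Y_t-\widetilde X_t\|$. For almost every $t$,
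\[
\dot D_t\le\lambda_\theta(t)D_t+\|u_\theta(\widetilde X_t,t)-u^\star(\widetilde X_t,t)\| .
\]
Gr\"onwall's inequality and Cauchy--Schwarz give $\E D_1^2\le\Kf^2\cE(\theta)$. The pair $(Y_1,\widetilde X_1)$ is a coupling of $\widehat\pi_1^\theta$ and $\pi_1$.
\end{proof}

\section{Examples and Lower Bound}\label{app:examples}

Let $X_0\sim N(0,I_d)$ and $X_1\sim N(b,I_d)$ be independent, with the linear path. Put
\[
v_t=(1-t)^2+t^2,\qquad c_t=\frac{2t-1}{v_t},\qquad w_t=\frac{1-t}{v_t}.
\]
Gaussian conditioning gives $u^\star(x,t)=c_tx+w_tb$. Given $t$, the residual $\xi=\dot X_t-u^\star$ has law $N(0,I_d/v_t)$. Direct calculation gives
\[
v_t\ge\tfrac12,\qquad w_t\ge0,\qquad w_t^2\le\tfrac32,\qquad\int_0^1w_t^2\,dt=\frac\pi4,\qquad\exp\int_0^1(c_t)_+\,dt=\sqrt2 .
\]
Below, a bar over an expression in $w$ and $\xi$ denotes its average over the dataset.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
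(a) Let $\Theta$ be the unit ball of $\R^d$, let $\theta_0=0$, and let $u_\theta=c_tx+w_t\theta$. Then $\ell_\theta=\|w_t(\theta-b)-\xi\|^2$. We may take $\ea=0$, $\beta=\pi/4$, $\Kf=\sqrt2$ and $\sigma_2^2=Cd$.

By Chebyshev's inequality, $\overline{w^2}\ge1/4$ and $\|\overline{w\xi}\|\le\sqrt d$ with probability at least $1-C/N$. The Hessian of $\hL_N$ is $2\overline{w^2}I_d$, and $\mu$-strong convexity implies $\PL(\mu,0)$. So on this event $\cG_N(0)$ holds with $\mu=1/2$, $\alpha=3$ and $\overline e_0=2+2\sqrt d$. Thus $\kappa\le2$ and $\Co\le Cd$. Apply Theorem~\ref{thm:main} with $q=2$.

(b) We use the standard hypercube argument. The samples are i.i.d., so we may assume that the algorithm sees the first $n$. Only the variables $X_{1,i}$ carry information about $b$. Draw $b$ uniformly from $\{\pm n^{-1/2}\}^d$, which lies in the unit ball. The Bayes error for the sign of each coordinate is $\PP(N(0,1)>1)>0.15$.

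Estimate the signs from the mean of the output law; if that law has no mean, its $W_2$ error is infinite. The fraction of wrong signs has expectation above $0.15$. It is therefore at least $1/20$ with probability at least $1/10$. Each wrong sign contributes at least $1/n$ to the squared distance between the means, and that distance is at most $W_2$. Since the bound holds on average over $b$, it holds for some $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uc}]
Take $d=1$ and $b=0$. Let $(\psi_j)_{j\ge1}$ be uniformly dense among the continuous maps $[0,1]\to[0,1]$, and let $\chi(s)=(|s|-\frac12)_+^3$. For $\theta=(s,a)$, with $|s|\le1$ and $a$ in the unit ball of $\R^{P-1}$, define
\[
u_\theta(x,t)=c_tx+w_ts+\lambda\chi(s)g_a(t),\qquad g_a(t)=\sum_{j=1}^{P-1}a_j^2\psi_j(t),
\]
where $\lambda\in(0,1]$ is a small universal constant. Let $\theta_0=0$.

We have $0\le g_a\le1$, $\|\nabla_ag_a\|\le2$ and $\|\nabla_a^2g_a\|\le2$. The gradient and Hessian of $\ell_\theta=(w_ts+\lambda\chi(s)g_a(t)-\xi)^2$ therefore have norm at most $C(1+|\xi|)$, uniformly in $P$. Also,
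\[
\partial_s^2\ell_\theta\ge2w_t^2-C\lambda(1+|\xi|).
\]
Clearly $\ea=0$ and $\Kf=\sqrt2$, and $\beta$ and $\sigma_2$ are bounded uniformly in $P$.

With probability at least $1-C/N$, we have $\overline{w^2}\ge1/2$, $\overline{|\xi|}\le2$ and $|\overline{w\xi}|\le1/4$. On this event, $\alpha$ and $\overline e_0$ can be taken universal. For small $\lambda$, the function $\hL_N(\cdot,a)$ is $\frac12$-strongly convex for every $a$. The point $\widehat s=\overline{w\xi}/\overline{w^2}$ lies in $[-\frac12,\frac12]$, where $\chi=\chi'=0$. It therefore minimizes $\hL_N(\cdot,a)$, and the minimum value does not depend on $a$. Strong convexity in $s$ and the product form of $\Theta$ now give $\PL(\frac12,0)$. This verifies the assumptions.

Finally, fix any dataset. By density, there is a $j$ such that $\int_0^1\psi_j^2\ge1/2$ and all the values $\psi_j(t_i)$ are as small as we wish. With $e_j$ the $j$th basis vector, we can thus arrange that
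\[
|\hL_N(1,e_j)-\hL_N(1,0)|\le\frac{\lambda^2}{256},\qquad L(1,e_j)-L(1,0)\ge\frac{\lambda^2}{64}\int_0^1\psi_j^2\ge\frac{\lambda^2}{128}.
\]
So $\sup_\Theta|L-\hL_N|\ge\lambda^2/512$ for all $P>j$. Since $j$ is finite for every dataset, the claim follows.
\end{proof}

\end{document}
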